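# Anchored VERI-FRIDA: Holonomy and the Need to Forget in Recursive Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic methods for Fréchet regression save work by carrying a gradient estimate from each iterate to the next, usually by parallel transport. Their nonconvex guarantees require the estimate to forget its error, through refreshes or mixing, at a rate of at least order $\eta^2$ for step size $\eta$. We ask whether this is necessary when the iterates are confined to a convex ball, as they are in VERI-FRIDA. The answer depends on the transport. We first store the estimate in one fixed tangent space, so that its error is the gradient of a bounded function. A single full gradient then keeps the mean squared error $O(\eta)$ for all time, and the STORM schedule $\eta_k\asymp k^{-1/3}$, $\beta_k=b\eta_k^2$ attains the rate $O(K^{-2/3})$ for every $b>0$. We then show that both conclusions fail under parallel transport, for three responses on an arbitrarily small perturbation of hyperbolic space. Holonomy lets the error push the iterate around a closed loop, and the motion produces more error. For every sufficiently small $b$, with positive probability, the iterates circle forever and the gradient norm stays bounded away from zero.

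## 1 Introduction

Fréchet regression predicts a manifold-valued response by minimizing a weighted sum of squared distances, in which some weights may be negative (Petersen & Müller, 2019). FRIDA treats this nonconvex problem by proximal difference-of-convex steps inside a geodesic ball (Zhou & Uribe, 2026). VERI-FRIDA makes these steps stochastic by matching a sampled model to a variance-reduced gradient estimate (Anonymous, 2026).

Recursive estimates accumulate error as the iterate moves, and existing nonconvex analyses remove that error at a prescribed rate. SARAH is refreshed every $O(\eta^{-2})$ steps (Nguyen et al., 2019; Anonymous, 2026, Corollary 3.3). STORM uses the mixing weight $\beta_k=b\eta_k^2$, with $b$ at least of the order of the squared smoothness constant (Cutkosky & Orabona, 2019; Han & Gao, 2021). The almost-sure guarantee for VERI-FRIDA assumes $\beta_k\propto\eta_k$ and $\sum_k\eta_k^2<\infty$. Other work chooses the parameters adaptively (Levy et al., 2021), removes logarithmic factors (Jiang et al., 2026), or treats inexact Riemannian proximal steps (Zhang, 2026). An error bound independent of the epoch length is known for convex Euclidean components (Nguyen et al., 2017).

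The Riemannian analyses use parallel transport because it preserves the length of the error. However, a parallel vector can do nonzero work along a closed curve, which a constant vector in Euclidean space cannot. VERI-FRIDA is a natural place to ask whether this matters, since its iterates never leave a compact convex ball. To our knowledge, the question has not been studied. Our contributions are the following.

- **An anchored estimator.** We keep the estimate in the tangent space at the center of the ball and give a bounded Lyapunov function whose decrease requires no relation between $\beta_k$ and $\eta_k$.
- **Convergence without a forgetting condition.** SARAH without refreshes has mean squared error $O(\eta)$ uniformly in time. STORM and Hybrid-SGD converge almost surely under unrelated schedules that need not be square summable. They attain the $O(K^{-2/3})$ rate of tuned STORM for every mixing constant.
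- **Failure of parallel transport.** We construct a regression problem, satisfying the geometric and weight assumptions of VERI-FRIDA, on which these guarantees fail for the original estimator. The example also covers the explicit Riemannian methods.

Some ingredients have precedents. Optimizing a pullback to a tangent space is known as trivialization (Lezcano-Casado, 2019), and Han & Gao (2020) run recursive gradient steps on such pullbacks. The inner product of the error with the position appears in the convex analysis of Driggs et al. (2022), who bound it as a bias term. We keep it inside the Lyapunov function, where it removes the forgetting condition without any convexity of the objective.

## 2 Problem Formulation and Geometric Setting

Let $\mathcal M$ be a smooth, complete, connected, finite-dimensional Riemannian manifold. For observations $(x_i,z_i)$, $1\le i\le m$, and a query $x$, the regression weights are $w_i=m^{-1}[1+(x_i-\bar x)^\top\widehat\Sigma^{-1}(x-\bar x)]$, where $\bar x$ and $\widehat\Sigma$ are the empirical mean and covariance. Set
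$$\ell_i=d^2(\cdot,z_i),\quad w_i^\pm=\max\{\pm w_i,0\},\quad W_\pm=\sum_iw_i^\pm,\quad F_\pm=\sum_iw_i^\pm\ell_i,\quad f=F_+-F_-.$$
A batch $B$ of sign $\sigma\in\{+,-\}$ consists of independent indices with law $w_i^\sigma/W_\sigma$. It defines $F_{\sigma,B}=W_\sigma|B|^{-1}\sum_{i\in B}\ell_i$. A sign with $W_\sigma=0$ is omitted. We use the hypotheses of Anonymous (2026).

**Assumption 2.1** *There are $c\in\mathcal M$ and $0<r<R<R+\bar r<R'$ with all $z_i\in\overline B_r(c)$ and $(W_++W_-)r<R$. The balls $\overline B_{R'}(c)$ and $\overline B_{\bar r}(y)$, $y\in\overline B_R(c)$, are strongly convex and normal, and $\mathrm{Log}$ is smooth near $\overline B_{R'}(c)^2$. On $\overline B_{R'}(c)$ we have $\sec\le\Lambda_+$, where $\Lambda_+\ge0$ and $D=R+\bar r+r$ satisfy $\sqrt{\Lambda_+}D<\pi/2$.*

Fix $\alpha<1$ with $\alpha R>\max\{(W_++W_-)r,\,d(c,y_0)\}$, and let $\mathcal K=\overline B_{\alpha R}(c)$. This ball is geodesically convex, and $\langle\operatorname{grad}f,n\rangle\ge0$ for every outward normal $n$ on its boundary (Anonymous, 2026, Lemmas B.2 and B.4).

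We now recall the implicit step. Let $\delta,\delta_p>0$ and $L_{\log}$ be constants such that, on each $\overline B_{\bar r}(y)$ with $y\in\mathcal K$,
$$\operatorname{Hess}\ell_i\succeq2\delta I,\qquad\operatorname{Hess}\tfrac12d^2(y,\cdot)\succeq\delta_pI,\qquad\|\operatorname{Hess}\langle q,\mathrm{Log}_y\cdot\rangle\|\le L_{\log}\|q\|.$$
Fix $\nu>0$ and $0\le\zeta_{\rm in}<\mu_\star$, and put $\chi=\mu_\star-\zeta_{\rm in}$. Given an estimate $v_k\in T_{y_k}\mathcal M$, a step size $\eta_k\in(0,1]$, and a fresh positive batch $B$, define
$$\varphi_k(y)=F_{+,B}(y)-\langle q_k,\mathrm{Log}_{y_k}y\rangle+\tfrac{\lambda_k}2d^2(y_k,y),\qquad q_k=\operatorname{grad}F_{+,B}(y_k)-v_k,$$
$$\lambda_k=\delta_p^{-1}\big[L_{\log}\|q_k\|-2W_+\delta+\max\{\mu_\star/\eta_k,\ 2\|v_k\|/\bar r+\nu\}\big]_+.$$
A point $y_{k+1}\in\mathcal K$ is accepted if, for some $n$ in the outward normal cone of $\mathcal K$ at $y_{k+1}$,
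$$d_k:=d(y_k,y_{k+1})<\bar r,\qquad\|\operatorname{grad}\varphi_k(y_{k+1})+n\|\le\zeta_{\rm in}d_k/\eta_k.\tag{1}$$
The exact minimizer over $\overline B_{\bar r}(y_k)\cap\mathcal K$ qualifies (Anonymous, 2026, Proposition B.6). Write $\Delta_k=\mathrm{Log}_{y_k}y_{k+1}$, and let $P_k$ be parallel transport along the step.

All schedules are deterministic. The symbols $C$ and $\kappa$ denote large and small positive constants, which may change from line to line. They may depend on the problem and the fixed parameters, but not on $k$ or the step sizes unless stated.

## 3 Anchored VERI-FRIDA and Main Results

**PARALLEL TRANSPORT:** VERI-FRIDA takes $v_k=v_k^+-v_k^-$. Between refreshes, $v_{k+1}^\sigma$ is the projection of
$$(1-\beta_k)\big[P_kv_k^\sigma+\operatorname{grad}F_{\sigma,B}(y_{k+1})-P_k\operatorname{grad}F_{\sigma,B}(y_k)\big]+\beta_k\operatorname{grad}F_{\sigma,B'}(y_{k+1})\tag{2}$$
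onto the ball of radius $2W_\sigma D$. The batches are drawn after $y_{k+1}$ is fixed. The choice $\beta_k=0$ gives SARAH, $B'=B$ gives STORM, and independent $B,B'$ give Hybrid-SGD (Tran-Dinh et al., 2022).

For small steps and slow forgetting, the iterate and its error $e=v-\operatorname{grad}f$ formally follow
$$\dot y=-(\operatorname{grad}f+e),\qquad\nabla_{\dot y}e=0.\tag{3}$$
Along this flow $\dot f=-\|\dot y\|^2-\langle e,\dot y\rangle$. In a Euclidean ball, the integral of the last term is at most $\|e\|$ times the diameter. In a curved ball it can grow linearly in time.

**ALGORITHM DESIGN:** We make the work done by the error independent of the path. Let $X(y)=\mathrm{Log}_cy$, and for a function $F$ put
$$\bar\nabla F(y)=\nabla(F\circ\mathrm{Exp}_c)(X(y))\in T_c\mathcal M,\qquad\text{so that}\qquad\operatorname{grad}F(y)=\mathrm dX_y^*\,\bar\nabla F(y).$$
Let $G$ bound every $\|\bar\nabla\ell_i\|$ on $\mathcal K$, and let $\Pi_\sigma$ project $T_c\mathcal M$ onto its ball of radius $2W_\sigma G$.

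> **Algorithm 1** Anchored VERI-FRIDA
>
> 1. Set $a_0^\sigma=\bar\nabla F_\sigma(y_0)$ (exact initialization) or $a_0^\sigma=\bar\nabla F_{\sigma,B}(y_0)$ (sampled initialization).
> 2. For $k=0,1,\dots$, set $v_k=\mathrm dX_{y_k}^*(a_k^+-a_k^-)$ and compute $y_{k+1}$ satisfying (1). Then draw $B,B'$ as in (2) and set
> $$a_{k+1}^\sigma=\Pi_\sigma\Big[(1-\beta_k)\big(a_k^\sigma+\bar\nabla F_{\sigma,B}(y_{k+1})-\bar\nabla F_{\sigma,B}(y_k)\big)+\beta_k\bar\nabla F_{\sigma,B'}(y_{k+1})\Big].$$

The inner problem and the number of sampled gradients are unchanged. On $\mathrm{SO}(3)$, the additional maps are the right Jacobian of the exponential and its inverse, both available in closed form.

**CONVERGENCE GUARANTEES:** Our first result bounds the total movement of the iterates for any batch sizes and any mixing weights.

**Theorem 3.1** *Under Assumption 2.1, there are $\bar\eta>0$ and $C$ such that, for all $\eta_k\in(0,\bar\eta]$, $\beta_k\in[0,1]$ and $K\ge1$, Algorithm 1 satisfies*
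$$\sum_{k<K}\mathbb E\big[d_k^2/\eta_k\big]\le C\Big(1+\sum_{k<K}\beta_k\Big).$$

The bound does not deteriorate as the mixing is switched off. The inequalities behind it yield the following corollaries, both under Assumption 2.1.

**Corollary 3.2 (SARAH without refreshes)** *With exact initialization, $\beta_k=0$ and $\eta_k=\eta\le\bar\eta$, Algorithm 1 satisfies*
$$\mathbb E\Big[\sup_k\|v_k-\operatorname{grad}f(y_k)\|^2+\sup_{j\le k}\,[f(y_k)-f(y_j)]_+^2+\limsup_k\|\operatorname{grad}f(y_k)\|^2\Big]\le C\eta.$$

For the next result, consider also the standard schedule
$$\eta_k=(k+k_0)^{-a},\qquad\beta_k=\min\{1,b\eta_k^2\},\qquad k_0\ge1.\tag{4}$$

**Corollary 3.3 (STORM and Hybrid-SGD)** *Run Algorithm 1 with either initialization.*

*(i) If $\sum_k\eta_k=\sum_k\beta_k=\infty$ and $(\eta_k+\beta_k)\log k\to0$, then $\|v_k-\operatorname{grad}f(y_k)\|\to0$ and $\|\operatorname{grad}f(y_k)\|\to0$ almost surely.*

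*(ii) Under (4), with $0<a<1/2$ and any $b>0$,*
$$\frac1K\sum_{k<K}\mathbb E\|\operatorname{grad}f(y_k)\|^2\le C_{a,b,k_0}\big(K^{a-1}+K^{-2a}\big).$$
*In particular, $a=1/3$ gives $O(K^{-2/3})$.*

These results are proved in Appendix A. None of them holds in general for the estimator (2).

**Theorem 3.4 (Failure of parallel transport)** *For every $\varepsilon\in(0,1)$, there are a complete metric on $\mathbb R^3$ with $|\sec+1|\le\varepsilon$, a regression problem with three responses satisfying Assumption 2.1, a point $y_0$, and constants $b_0,\kappa,C>0$ with the following properties. Run VERI-FRIDA with the estimator (2), $B'=B$, batch size one, exact initialization, exact inner solves, and the parameters of Section 4.*

*(i) Let $\beta_k=0$ and let $\eta_k=\eta$ be sufficiently small. With probability at least $\kappa$, there are $j<k\le C\eta^{-2}\log(1/\eta)$ such that*
$$f(y_k)-f(y_j)\ge\kappa,\qquad\|v_k-\operatorname{grad}f(y_k)\|\ge\kappa,\qquad\|\operatorname{grad}f(y_k)\|\ge\kappa.$$

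*(ii) For every $a\in(0,1/2]$ and $b\in(0,b_0)$, there is $\kappa'>0$ such that, under (4) with any sufficiently large $k_0$,*
$$\mathbb P\Big(\liminf_{k\to\infty}\|\operatorname{grad}f(y_k)\|\ge\kappa'\Big)\ge\kappa'.$$

The probabilities do not vanish as the initial step size tends to zero. Part (i) shows that epochs only a logarithmic factor longer than those allowed in VERI-FRIDA can lose control of the error. In our example, a sampled initialization of size two is exact with probability $1/2$, so the theorem covers that case too.

The proof, given in Appendices B and C, also applies to the explicit step $y_{k+1}=\mathrm{Exp}_{y_k}(-\eta_kv_k)$. It therefore covers the recursions of Kasai et al. (2018) and Han & Gao (2021) with the exponential map and parallel transport.

## 4 Analysis of an Example

**REGRESSION ON TWISTED HYPERBOLIC SPACE:** In cylindrical coordinates $(\rho,t,\theta)$ on $\mathbb R^3$, consider
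$$\mathrm ds^2=\mathrm d\rho^2+\cosh^2\!\rho\,\mathrm dt^2+\sinh^2\!\rho\,\big(\mathrm d\theta+A(\rho,t)\,\mathrm dt\big)^2,\tag{5}$$
where $A$ is smooth with compact support in $\{\rho>0\}$. For $A=0$ this is hyperbolic space. For small $A$ it is a Hadamard manifold with curvature close to $-1$.

Place the responses $z_j$, $j=-1,0,1$, on the axis at $t=j$. The predictors $0,1,0$ and the query $5$ give the weights $-2,5,-2$, so
$$f=5\ell_0-2\ell_1-2\ell_{-1}.$$
Assumption 2.1 holds with $c=z_0$, $r=\bar r=1$ and $R=10$. We take $\alpha=0.95$, $\delta=\delta_p=\mu_\star=\nu=1$ and $\zeta_{\rm in}=0$.

**THE MECHANISM:** The objective does not depend on $A$, and its minimizers form a circle $\{\rho=\rho_0,\ t=0\}$. The twist changes parallel transport. Each nearby circle carries a parallel unit field that is almost vertical but has a constant component along the circle. If the error is aligned with this field, its vertical part is balanced by $\operatorname{grad}f$ and its tangential part drives a steady rotation.

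We choose $A$ so that the alignment is stable. The sampling noise created by the rotation is, to leading order, orthogonal to the error, so the squared error grows at a relative rate of order $\eta^2$. We also let the twist fade as the error grows. Mixing at rate $b\eta^2$ then balances the growth at a nonzero error.

## 5 Conclusion

On a convex ball, the need for a recursive estimator to forget at rate $\eta^2$ comes from the way it is transported. Anchoring removes the requirement on every manifold covered by VERI-FRIDA, whereas parallel transport can sustain an error forever. The counterexample is a worst-case construction. It uses rotational symmetry and a circle of minimizers, and its constants $b_0$ and $\kappa$ are small and not optimized. It lies outside the parameter ranges of the existing convergence theorems, and we make no claim about how often the effect occurs on real data.

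## Organization of the Appendix

- **Appendix A** proves Theorem 3.1 and its corollaries.
- **Appendix B** constructs the metric and analyzes the flow (3).
- **Appendix C** treats the stochastic iteration and proves Theorem 3.4.

## A Convergence Theory: Proof of Theorem 3.1 and Its Corollaries

Let $\mathcal F_k$ be the history before step $k$, and let $\mathcal H_k$ also contain the model batch and $y_{k+1}$. Put
$$e_k^\sigma=a_k^\sigma-\bar\nabla F_\sigma(y_k),\qquad\mathcal E_k=\sum_\sigma\|e_k^\sigma\|^2.$$
The projections keep $v_k$ and $\mathcal E_k$ bounded, and $\|v_k-\operatorname{grad}f(y_k)\|^2\le C\mathcal E_k$.

### A.1 The implicit step

The following estimates are those of Anonymous (2026, Lemma B.8). We include the argument to show that they apply to our estimator.

**Lemma A.1** *Every accepted step satisfies*
$$\langle v_k,\Delta_k\rangle\le-\chi d_k^2/\eta_k,\qquad d_k\le\eta_k\|v_k\|/\chi,\qquad\|\operatorname{grad}f(y_k)\|^2\le C\big(d_k^2/\eta_k^2+\mathcal E_k\big).\tag{6}$$

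*Proof.* The choice of $\lambda_k$ and the boundedness of $v_k$ give $(\mu_\star/\eta_k)I\preceq\operatorname{Hess}\varphi_k\preceq(C/\eta_k)I$. Since $\operatorname{grad}\varphi_k(y_k)=v_k$, integration along the step yields
$$\langle v_k,\Delta_k\rangle\le\langle\operatorname{grad}\varphi_k(y_{k+1}),P_k\Delta_k\rangle-\mu_\star d_k^2/\eta_k,\qquad\|\operatorname{grad}\varphi_k(y_{k+1})-P_kv_k\|\le Cd_k/\eta_k.$$
Convexity of $\mathcal K$ gives $\langle n,P_k\Delta_k\rangle\ge0$. With (1), this proves the first claim, and Cauchy–Schwarz gives the second. Also $\|P_kv_k+n\|\le Cd_k/\eta_k$. The third claim follows from $\|\operatorname{grad}f(y_{k+1})\|\le\|\operatorname{grad}f(y_{k+1})+n\|$ and Lipschitz continuity of $\operatorname{grad}f$. ∎

### A.2 The tilted objective

Let $\theta_\sigma=R/(2W_\sigma G)$ and define the bounded process
$$\Phi_k=f(y_k)+\sum_\sigma\Big(\sigma\langle e_k^\sigma,X(y_k)\rangle+\theta_\sigma\|e_k^\sigma\|^2\Big).$$
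The cross term records the work of the error. The quadratic term accounts for the projection.

**Lemma A.2** *There is $\bar\eta>0$ such that, whenever $\eta_k\le\bar\eta$,*
$$\Phi_{k+1}\le\Phi_k-\frac{\chi}{2\eta_k}d_k^2+C\beta_k\big(\sqrt{\mathcal E_k}+\beta_k\big)+m_k,\tag{7}$$
$$\mathcal E_{k+1}\le(1-\beta_k)\mathcal E_k+C(d_k^2+\beta_k^2)+m_k'.\tag{8}$$
*Here $m_k,m_k'$ have mean zero given $\mathcal H_k$, with $|m_k|\le C(d_k+\beta_k)$ and $|m_k'|\le C\sqrt{\mathcal E_k}\,(d_k+\beta_k)$.*

*Proof.* We split the update into three parts.

*Moving the iterate.* The function $f+\langle e_k^+-e_k^-,X\rangle$ has gradient $v_k$ at $y_k$, and its Hessian is bounded on $\mathcal K$. By (6), replacing $y_k$ by $y_{k+1}$ changes it by at most $-(\chi/\eta_k-C)d_k^2$.

*Updating the estimate.* Before projection, the new error is $(1-\beta_k)e_k^\sigma+\zeta^\sigma$, where $\mathbb E[\zeta^\sigma\mid\mathcal H_k]=0$. Since each $\bar\nabla\ell_i$ is bounded and Lipschitz, $\|\zeta^\sigma\|\le C(d_k+\beta_k)$. Expand the squares and take
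$$m_k'=2(1-\beta_k)\sum_\sigma\langle e_k^\sigma,\zeta^\sigma\rangle,\qquad m_k=\sum_\sigma\big\langle\sigma X(y_{k+1})+2\theta_\sigma(1-\beta_k)e_k^\sigma,\ \zeta^\sigma\big\rangle.$$
This gives (7) and (8) for the unprojected errors, once $\bar\eta$ is small enough to absorb the terms $Cd_k^2$ in (7).

*Projecting.* Up to a term independent of $a_{k+1}^\sigma$, the $\sigma$-summand of $\Phi_{k+1}$ is $\theta_\sigma$ times the squared distance from $a_{k+1}^\sigma$ to
$$\bar\nabla F_\sigma(y_{k+1})-\sigma X(y_{k+1})/(2\theta_\sigma).$$
This point has norm at most $2W_\sigma G$, as does $\bar\nabla F_\sigma(y_{k+1})$. Hence $\Pi_\sigma$ increases neither $\Phi_{k+1}$ nor $\mathcal E_{k+1}$. ∎

*Proof of Theorem 3.1.* Sum (7), take expectations, and use the boundedness of $\Phi_k$ and $\mathcal E_k$. ∎

### A.3 Proof of Corollary 3.2

Theorem 3.1 gives $\mathbb E\sum_kd_k^2\le C\eta$. Let $\mathcal E^*=\sup_k\mathcal E_k$, which is bounded. Sum (8), using $\mathcal E_0=0$. The Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities give
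$$\mathbb E\mathcal E^*\le C\eta+C\,\mathbb E\Big(\sum_k(m_k')^2\Big)^{1/2}\le C\eta+C\sqrt{\eta\,\mathbb E\mathcal E^*}.$$
Thus $\mathbb E\mathcal E^*\le C\eta$, which bounds the first term.

Next, $|\Phi_k-f(y_k)|\le C\sqrt{\mathcal E^*}$. For $j\le k$, (7) therefore implies
$$f(y_k)-f(y_j)\le C\sqrt{\mathcal E^*}+2\sup_l\Big|\sum_{i<l}m_i\Big|.$$
Doob's inequality bounds the second moment of the right side by $C\eta$. Finally, $d_k\to0$ almost surely, so (6) gives $\limsup_k\|\operatorname{grad}f(y_k)\|^2\le C\mathcal E^*$. ∎

### A.4 Proof of Corollary 3.3

*Part (i): the error.* Add a constant to $\Phi_k$ to make it nonnegative. Fix $\epsilon\in(0,1)$ and let $\Theta_k=\mathcal E_k+\epsilon\Phi_k$. For large $k$, (7) and (8) give
$$\Theta_{k+1}\le\Theta_k-\beta_k(\Theta_k-C_1\epsilon)-\frac{\epsilon\chi}{4\eta_k}d_k^2+m_k'',\qquad|m_k''|\le C_1(d_k+\beta_k),$$
where $\mathbb E[m_k''\mid\mathcal H_k]=0$ and $C_1$ is independent of $\epsilon$. Put
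$$L=(C_1+1)\epsilon,\qquad\iota_k=\beta_k+\chi d_k^2/(4\eta_k),\qquad\gamma_j=\sup_{k\ge j}(\eta_k+\beta_k)=o(1/\log j).$$
For large $j$ and $k\ge j$ with $\Theta_k\ge L$, we have $\Theta_{k+1}\le\Theta_k-\epsilon\iota_k+m_k''$ and $|m_k''|^2\le C_2\gamma_j\iota_k$.

Start at time $j$ and stop when $\Theta_k<L$. The stopped process $\Theta_k+\epsilon\sum_{j\le i<k}\beta_i$ is a nonnegative supermartingale. Since $\sum\beta_k=\infty$, almost surely $\Theta_k<L$ infinitely often.

By Hoeffding's lemma, applied given $\mathcal H_k$, the stopped process $\exp(2\epsilon\Theta_k/(C_2\gamma_j))$ is also a supermartingale. Consider the event that $L\le\Theta_j\le L+\epsilon$ and that $\Theta$ then reaches $L+2\epsilon$ before falling below $L$. Its probability is at most $\exp(-2\epsilon^2/(C_2\gamma_j))$, which is summable in $j$. The upward increments of $\Theta$ tend to zero, so every late crossing from below $L$ to $L+2\epsilon$ produces such an event. Borel–Cantelli gives $\limsup\Theta_k\le(C_1+3)\epsilon$. Hence $\mathcal E_k\to0$ almost surely.

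*Part (i): the gradient.* We use the standard argument based on Sard's theorem (Benaïm, 1999). Smoothness, (6) and Young's inequality give, for large $k$,
$$f(y_{k+1})\le f(y_k)-\eta_k\big(\kappa\|\operatorname{grad}f(y_k)\|^2-C\mathcal E_k\big).\tag{9}$$
Fix a path with $\mathcal E_k\to0$, and suppose $\liminf f(y_k)<\limsup f(y_k)$. By Sard's theorem and compactness, there is an interval between these values on whose preimage in $\mathcal K$ the gradient norm is bounded below. By (9) and $d_k\to0$, the sequence eventually cannot cross this interval upward, a contradiction. Thus $f(y_k)$ converges.

If $\|\operatorname{grad}f(y_j)\|\ge2\epsilon$, the norm stays above $\epsilon$ while $\sum_{j\le i<k}\eta_i\le\kappa\epsilon$, because $d_i\le C\eta_i$. For large $j$, (9) and $\sum\eta_k=\infty$ then lower $f$ by at least a fixed multiple of $\epsilon^3$. Since $f(y_k)$ converges, this happens only finitely often.

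*Part (ii).* Here constants may depend on $a,b,k_0$. Discard finitely many bounded terms, so that $\eta_k\le\bar\eta$, $\beta_k=b\eta_k^2$ and $\beta_{k+1}^{-1}-\beta_k^{-1}\le1/2$. Over the remaining $k<K$, put
$$\Sigma_d=\sum\mathbb E[d_k^2]/\eta_k^2,\qquad\Sigma_e=\sum\mathbb E\mathcal E_k,\qquad\Sigma_\eta=\sum\eta_k^2.$$
Divide (7) by $\eta_k$ and (8) by $\beta_k$, take expectations, and sum by parts. Since $\Phi_k$ is bounded and $\eta_k$ decreases,
$$\Sigma_d\le C\big(\eta_K^{-1}+\sqrt{\Sigma_\eta\Sigma_e}+\Sigma_\eta\big),\qquad\Sigma_e\le C+\tfrac12\Sigma_e+C(\Sigma_d+\Sigma_\eta).$$
The first bound contains only the square root of $\Sigma_e$. Young's inequality therefore closes the system for every $b>0$, giving $\Sigma_d+\Sigma_e\le C(K^a+K^{1-2a})$. Apply (6). ∎

## B Geometry of the Twisted Hyperbolic Space

### B.1 The objective

**Lemma B.1** *For the metric (5), $\cosh d(y,z_j)=\cosh\rho\cosh(t-j)$. As a function of $o=(\rho,t)$, the objective has a unique minimizer $o_\star=(\rho_0,0)$, with $0<\rho_0<2$. Its Hessian there is diagonal and positive definite.*

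*Proof.* Projection to the hyperbolic half-plane $\mathrm d\rho^2+\cosh^2\!\rho\,\mathrm dt^2$ does not increase length. A segment from $o$ to an axis point lifts with equal length by solving $\mathrm d\theta=-A\,\mathrm dt$. The distance formula is then the hyperbolic Pythagorean theorem.

Let $Q(l)=\operatorname{arccosh}^2(e^l)$ and write $e^l=\cosh d$. Then $Q'=2d\coth d$, and the partial fraction expansion of $\coth$ gives
$$\frac{Q''}{Q'}=\frac{(d\coth d)'}{d}=\sum_{n\ge1}\frac{4n^2\pi^2}{(d^2+n^2\pi^2)^2}.$$
This is strictly decreasing and at most $2/3$. In particular $Q''<Q'$, so $\operatorname{arccosh}^2$ has negative second derivative.

At fixed $\cosh\rho\cosh t$, it follows that $f$ is an even function of $\cosh\rho\sinh t$ with positive second derivative. Hence minimizers have $t=0$. There $f=5Q(l)-4Q(l+l_1)$, with $l=\log\cosh\rho$ and $l_1=\log\cosh1$. The ratio $Q'(l+l_1)/Q'(l)$ has negative derivative. It equals $\coth1>5/4$ at $\rho=0$ and is less than $1.2$ at $\rho=2$. It therefore crosses $5/4$ exactly once, transversally. Evenness in $t$ makes the Hessian diagonal. ∎

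Thus the minimizers in $\mathcal M$ form a circle, even for $A=0$. The uniqueness assertion for signed weights in the preprint of Hüning & Wallner (2017, Theorem 6) does not hold in that generality.

### B.2 The twist and the reduced flow

Use the orthonormal frame
$$E_1=\partial_\rho,\qquad E_2=(\partial_t-A\partial_\theta)/\cosh\rho,\qquad E_3=\partial_\theta/\sinh\rho,$$
and put $T=\tanh\rho$ and $\tau=\tfrac12T\,\partial_\rho A$. Let $A$ be a fixed cutoff, equal to one near $o_\star$, times $2\epsilon\int_{\rho_0}^\rho(\rho'-\rho_0+t+t_0)\coth\rho'\,\mathrm d\rho'$. Then, near $o_\star$,
$$\tau=\epsilon\,(\rho-\rho_0+t+t_0).\tag{10}$$
Fix $\epsilon>0$ so small that $|\sec+1|\le\varepsilon$ for all $t_0\in[0,1]$. Until $t_0$ is chosen in Section B.4, constants are uniform in $t_0$.

The brackets are $[E_1,E_2]=-TE_2-2\tau E_3$, $[E_1,E_3]=-E_3/T$ and $[E_2,E_3]=0$. For $U=u_1E_1+u_2E_2+\omega E_3$, Koszul's formula gives
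$$\begin{aligned}\nabla_UE_1&=(Tu_2+\tau\omega)E_2+(\tau u_2+\omega/T)E_3,\\ \nabla_UE_2&=-(Tu_2+\tau\omega)E_1-\tau u_1E_3,\\ \nabla_UE_3&=-(\tau u_2+\omega/T)E_1+\tau u_1E_2.\end{aligned}\tag{11}$$

By rotational symmetry, (3) reduces to a flow for the state $x=(o,e_1,e_2,e_3)\in\mathbb R^5$, where $e_i=\langle e,E_i\rangle$ and $\dot e_i=\langle e,\nabla_UE_i\rangle$. The velocity $U=\dot y$ has components $u_i=-E_if-e_i$ and $\omega=-e_3$. Write $u=(u_1,u_2)$.

Define $\Omega>0$ and $\phi\in(-\pi/2,\pi/2)$ by $\Omega\cos\phi=1/T$ and $\Omega\sin\phi=\tau$. By (11), the unit field
$$E_\parallel=\cos\phi\,E_2-\sin\phi\,E_3$$
is parallel along each circle about the axis. Split the error into
$$s=\langle e,E_\parallel\rangle,\qquad p=(e_1,\ e_2\sin\phi+e_3\cos\phi).$$
Then $\omega=s\sin\phi-p_2\cos\phi$, and substitution in (11) gives
$$\dot p=\varpi\mathsf Jp+s\mathsf Bu,\qquad\dot s=-p^\top\mathsf Bu,\qquad\dot u=-\mathsf Hu+\omega\mathsf Qp,\tag{12}$$
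where $\varpi=\Omega\omega+(T\sin\phi+\tau\cos\phi)u_2$ and
$$\mathsf J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\mathsf B=\begin{pmatrix}0&T\cos\phi-\tau\sin\phi\\\tau+E_1\phi&E_2\phi\end{pmatrix},\qquad\mathsf Q=\begin{pmatrix}0&-\Omega\\\tau&0\end{pmatrix}.$$
The smooth matrix $\mathsf H(x)$ has entries $E_jE_if+O(|e|)$. At $x_\star=(o_\star,0)$ it equals $\operatorname{diag}(H_1,H_2)\succ0$, by Lemma B.1. In particular, $(s,p,u)$ are smooth coordinates near $x_\star$. Let $\mathcal N$ be the open ball of radius $r_0\le1$ in these coordinates.

### B.3 Stability of the rotating states

The states with $p=u=0$ are equilibria of (12). In $\mathcal M$ they rotate with speed $s\sin\phi$. To prove their stability, we first eliminate the fast variable $u$ from the equation for $p$. We then add a cross term, as in hypocoercivity arguments (Villani, 2009). Let $\mu=\epsilon/H_1$ and
$$\tilde p=p+s\mathsf B\mathsf H^{-1}u,\qquad V=|\tilde p|^2+\mu\tanh(\rho_0)\,s\,\tilde p_1\tilde p_2+|u|^2.$$

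**Lemma B.2** *If $r_0$ is small and $0\le t_0\le r_0$, then on $\mathcal N$ we have $V\asymp|p|^2+|u|^2$, $|\nabla V|\le C\sqrt V$ and $|\nabla^2V|\le C$. Moreover,*
$$\dot V\le-\kappa s^2\sin\phi\;V\qquad\text{whenever }s>0,\ \phi>0,\ |p|+|u|\le\tfrac12s\sin\phi.$$

*Proof.* The first assertions hold because $V$ is a quadratic form in $(p,u)$ with smooth coefficient matrix $I+O(r_0)$.

In the stated region, $\frac12s\sin\phi\le\omega\le\frac32s\sin\phi$ and $\phi=O(r_0)$. Hence
$$|p|+|u|\le\omega\le Cr_0s.$$
Also $|\dot x|\le C\omega$ and $|\dot s|\le Cs\omega$, so the time derivative of $s\mathsf B\mathsf H^{-1}$ is $O(s\omega)$. With $\mathsf M=\mathsf B\mathsf H^{-1}\mathsf Q$, (12) becomes
$$\dot{\tilde p}=\varpi\mathsf J\tilde p+s\omega\mathsf M\tilde p+O(s\omega|u|).$$
At $x=x_\star$ and $t_0=0$ we have $\tau=\phi=0$, $\Omega=1/T$ and $E_1\phi=\epsilon T$, so $\mathsf M=\operatorname{diag}(0,-\mu)$. Elsewhere $\mathsf M$ and $\Omega$ differ from these values by $O(r_0)$. Therefore
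$$\begin{aligned}(|\tilde p|^2)^{\displaystyle\cdot}&=-2\mu s\omega\,\tilde p_2^2+O\big(r_0s\omega|\tilde p|^2+\omega|\tilde p||u|\big),\\ \big(\mu\tanh(\rho_0)\,s\,\tilde p_1\tilde p_2\big)^{\displaystyle\cdot}&=\mu s\omega\,(\tilde p_2^2-\tilde p_1^2)+O\big(r_0s\omega|\tilde p|^2+\omega|\tilde p||u|\big),\\ (|u|^2)^{\displaystyle\cdot}&\le-\min(H_1,H_2)\,|u|^2+C\omega|\tilde p||u|.\end{aligned}$$
Young's inequality bounds the sum of the mixed terms by $\frac12\min(H_1,H_2)|u|^2+C\omega^2|\tilde p|^2$, and $\omega^2\le Cr_0s\omega$. Adding the three lines gives $\dot V\le-\kappa s\omega V$ for small $r_0$. ∎

### B.4 The noise and the choice of $t_0$

Let $\psi=2(\ell_1-\ell_{-1})$. A single negative sample gives $F_{-,B}=F_--\xi\psi$, with $\xi$ uniform on $\{\pm1\}$. By (11),
$$\operatorname{Hess}\psi\,E_3=(E_1\psi)\,\Omega\,(\sin\phi\,E_2+\cos\phi\,E_3)-(E_2\psi)\,\tau E_1\ \perp\ E_\parallel.\tag{13}$$
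On $t=0$ we have $\operatorname{grad}\psi=\Upsilon(\rho)E_2$, where $\Upsilon=-8\sinh(1)\,d/\sinh d$ and $\cosh d=\cosh1\cosh\rho$. Thus $\Upsilon\Upsilon'\ne0$ at $\rho_0$. We fix $t_0>0$ small enough for the following two properties.

**(a) The rotation stalls inside $\mathcal N$.** On the curve $p=u=0$, we have $E_1f=0$ and $E_2f=-s\cos\phi$. At $s=0$, Lemma B.1 gives $\mathrm d\rho/\mathrm ds=0$ and $\mathrm dt/\mathrm ds\le-\kappa$. By (10), $\tau$ starts at $\epsilon t_0$ and has derivative at most $-\kappa$ on an interval independent of $t_0$. For small $t_0$, it therefore has a first zero $s_\dagger\in(0,r_0/2)$.

**(b) The noise along a radial segment spans a plane.** Along $\{t=\theta=0\}$, the plane $\operatorname{span}(E_2,E_3)$ is parallel. The first two covariant $\rho$-derivatives of $\operatorname{grad}\psi$ are
$$\Upsilon'E_2-\Upsilon\tau E_3,\qquad(\Upsilon''-\Upsilon\tau^2)E_2-(2\Upsilon'\tau+\epsilon\Upsilon)E_3.$$
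Their determinant at $\rho_0$ is $-\epsilon\Upsilon\Upsilon'+O(t_0)\ne0$. Hence, on any short segment $[\rho_0,\rho_1]$, the vectors $\operatorname{Hess}\psi\,E_1$ span this plane after transport to a common point.

For $0\le S\le s_\dagger^2$, let $x(S)$ be the rotating state with $s=\sqrt S$, and define the growth rate
$$\Gamma(S)=\sin^2\!\phi\ \|\operatorname{Hess}\psi\,E_3\|^2\quad\text{evaluated at }x(S).$$
This function is continuous, with $\Gamma(0)>0$ by (13) and $\Gamma(s_\dagger^2)=0$ by (a). We set $b_0=\Gamma(0)/2$.

## C Failure of Parallel Transport: Proof of Theorem 3.4

We treat both parts together, with $b=0$ in part (i). Constants may now depend on $t_0$, $a$ and $b$. The initial step size $\eta_0$ is small, so $\beta_k=b\eta_k^2$. From now on, $e_k=v_k-\operatorname{grad}f(y_k)$ denotes the error at iteration $k$, identified with its frame components. We write $\mathbb E_k$ for expectation given $\mathcal F_k$.

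### C.1 One step of the algorithm

**Lemma C.1** *Let $x_k\in\mathcal N$, $\eta=\eta_k$ and $U=-v_k$, and let $\dot x$ be the reduced vector field at $x_k$. Then*
$$e_{k+1}=(1-\beta_k)P_ke_k+\xi_k\zeta_k,\qquad\zeta_k=\eta\operatorname{Hess}\psi\,U+O(\eta^2),\tag{14}$$
$$x_{k+1}=x_k+\eta\dot x+\xi_k(0,\zeta_k)+O\big(\eta^2(|u|+|e|)\big).\tag{15}$$
*The sign $\xi_k$ is uniform and independent of $\mathcal F_k$. All other quantities on the right are $\mathcal F_k$-measurable.*

*Proof.* There is only one positive response, so the model is deterministic given $\mathcal F_k$, and $v_k^+$ is exact. The first two bounds in (6) hold for any estimate. Thus $d_k\le\eta\|v_k\|$, and the constraints are inactive.

In normal coordinates at $y_k$, optimality reads $v_k+\lambda_k\Delta_k=O(\|\Delta_k\|)$. Since $\lambda_k=\eta^{-1}+O(1)$,
$$\Delta_k=\eta U+O(\eta^2\|U\|).\tag{16}$$
Clipping is inactive, because $\|\operatorname{grad}F_-\|\le88$ on $\mathcal K$, the clipping radius is $96$, and the new error has norm at most $2$. Now (2) gives (14), with
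$$\zeta_k=\operatorname{grad}\psi(y_{k+1})-(1-\beta_k)P_k\operatorname{grad}\psi(y_k).$$
Taylor expansion of the exponential map and of parallel transport in $\Delta_k$ gives (15), since $\|U\|\le|u|+|e|$. ∎

Equation (16) is the only property of the step that we use. It also holds for the explicit method.

### C.2 A trapping region

Put
$$S=|e|^2,\qquad Y=(V+\eta_k)/S,\qquad Z=\eta_k/S.$$
Choose $S_1\in(0,s_\dagger^2)$ with $\Gamma>2b$ on $[0,S_1]$. If $b>0$, choose $S_1<S_2<S_3<s_\dagger^2$ with $\Gamma<2b$ on $[S_2,S_3]$, and an integer $n\ge2$ with $(n+1)a>1$. If $b=0$, put $S_3=S_1$ and $n=2$. For a small $\delta_0>0$, call $x_k$ *trapped* if
$$x_k\in\mathcal N,\qquad s>0,\qquad S<S_3,\qquad Y\le\delta_0.$$

A trapped state satisfies $\eta_k\le Z\le Y$ and lies within $C\sqrt{SY}$ of $x(S)$. For small $\delta_0$, property (a) gives $\sin\phi\ge\kappa$ there, so Lemma B.2 gives $\dot V\le-\kappa SV$. One step changes $(s,p,u)$ by $O(\eta_k\sqrt S)$. The process can therefore leave the trap only through $Y>\delta_0$ or $S\ge S_3$.

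Define the barriers $\Psi_-=[S_1-S]_+^{n+1}$ and $\Psi_+=[S-S_2]_+^{n+1}$, with $\Psi_+=0$ when $b=0$. A prime denotes the value at time $k+1$.

**Lemma C.2** *If $\delta_0$ and then $\eta_0$ are small enough, there is $C_*$ such that $\mathcal U=Y^n+C_*Z^{n-1}+\Psi_+$ satisfies, at every trapped state,*
$$\mathbb E_k\,\mathcal U'\le\mathcal U+C\eta_k^{n+1}\mathbf 1_{\{S>S_1\}}.\tag{17}$$
*The same inequality holds for $\mathcal U+\Psi_-$. If also $S\le S_1$, then*
$$\mathbb E_k[1/S']\le(1-\kappa\eta_k^2)/S.\tag{18}$$

*Proof.* Write $\eta=\eta_k$. Comparison with $x(S)$ gives $U=\sqrt S\,[\sin\phi\,E_3+O(\sqrt Y)]$. Hence, in frame components,
$$\zeta_k=\eta\sqrt S\,\big[\sin\phi\operatorname{Hess}\psi\,E_3+O(\sqrt Y)\big],\qquad P_ke_k=\sqrt S\,\big[E_\parallel+O(\sqrt Y)\big],$$
with the leading terms evaluated at $x(S)$. These terms are orthogonal by (13). Squaring (14) therefore yields
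$$S'/S=1+\eta^2\big(\Gamma(S)-2b+O(\sqrt Y)\big)+\xi_k\,O(\eta\sqrt Y).\tag{19}$$
Next, expand $V$ using (15), Lemma B.2 and $\eta_{k+1}\le\eta$:
$$\frac{V'+\eta_{k+1}}{V+\eta}\le1-\kappa\eta S+C\eta^2/Y+\xi_k\,O(\eta/\sqrt Y).\tag{20}$$
The coefficients of $\xi_k$ are $\mathcal F_k$-measurable. All these relative increments are small, since $\eta^2/Y\le\eta$. We apply Taylor's formula three times.

*Alignment.* By (19), (20) and Young's inequality,
$$\mathbb E_k(Y')^n\le Y^n-n\kappa\eta SY^n+C\eta S\,ZY^{n-1}\le Y^n-\kappa\eta SY^n+C\eta^2Z^{n-1}.\tag{21}$$
Here we used $\eta^2=\eta SZ$.

*Growth.* For $j\in\{1,n-1\}$, (19) gives
$$\mathbb E_k(S')^{-j}\le S^{-j}\big[1-j\eta^2\big(\Gamma(S)-2b-C\sqrt Y\big)\big].$$
For small $\delta_0$ this proves (18). Since $Z\le\eta/S_1$ when $S>S_1$, it also gives
$$\mathbb E_k(Z')^{n-1}\le(1-\kappa\eta^2)Z^{n-1}+C\eta^{n+1}\mathbf 1_{\{S>S_1\}}.\tag{22}$$

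*Barriers.* Write either barrier as $\Psi=z^{n+1}$. Where $z>0$, the drift in (19) points toward $\{z=0\}$ and has size at least $\kappa\eta^2S$. Moreover, $|S'-S|\le C\eta S\sqrt Y$. Thus
$$\mathbb E_k\Psi'\le\Psi-\kappa\eta^2Sz^n+C\eta^2SY(z+\eta)^{n-1}\le\Psi+C\eta^2SY^n,\tag{23}$$
by Young's inequality and $\eta\le Y$.

Choose $C_*$ so that the decrease in (22) absorbs the last term of (21). For small $\eta_0$, the decrease in (21) absorbs the last term of (23) for both barriers. ∎

### C.3 Entering the trap from an exact gradient

Let $f_\star=f(o_\star)$. Choose $\vartheta>0$ so small that every state with $y\in\mathcal K$, $f(y)\le f_\star+2\vartheta$ and $|e|\le\vartheta$ lies in $\mathcal N$. Take $y_0=(\rho_1,0,0)$ with $\rho_1>\rho_0$ and $f(y_0)<f_\star+\vartheta$.

We use the martingale central limit theorem in the following form (Hall & Heyde, 1980, Corollary 3.1 and the remarks following it, with the Cramér–Wold device). Consider vector martingales that start at zero and whose increments are bounded by constants tending to zero. If their total predictable covariances converge in probability to a deterministic matrix, their terminal values converge in law to the centered Gaussian with that covariance.

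**Lemma C.3** *Let $k_1=\lceil\eta_0^{-1}\log^2(1/\eta_0)\rceil$. For every $\delta_1\in(0,\delta_0)$ there is $\pi_0>0$ such that, for all small $\eta_0$, with probability at least $\pi_0$ the state $x_{k_1}$ is trapped and satisfies $Y\le\delta_1$ and $S\le\eta_0^{2/3}$.*

*Proof.* Write $\eta=\eta_0$. Under (4), $k_0\ge\eta^{-2}$. In both regimes, therefore, $\eta_k=\eta(1+o(1))$ uniformly for $k\le k_1$, and $\sum_{k<k_1}\beta_k=o(1)$. Let $k_\dagger$ be the first time that $|e_k|>\eta^{1/3}$.

*A priori bounds.* Before $k_\dagger$, smoothness and (16) give $f(y_{k+1})\le f(y_k)+C\eta|e_k|^2$. The total increase up to $k_1$ is $o(1)$, so the state remains in $\mathcal N$ up to $k_\dagger\wedge k_1$.

Let $u_k\in\mathbb R^2$ be the value of $u$ at iteration $k$. Before $k_\dagger\wedge k_1$, we have $\dot u=-\mathsf Hu+O(\eta^{2/3})$ and $|\zeta_k|\le C\eta(|u_k|+\eta^{1/3})$. Hence (15) gives
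$$\mathbb E_k|u_{k+1}|^2\le(1-\kappa\eta)|u_k|^2+C\eta^{7/3},\qquad\text{so}\qquad\mathbb E\big[|u_k|^2\mathbf 1_{\{k<k_\dagger\}}\big]\le C\exp(-\kappa\eta k)+C\eta^{4/3}.\tag{24}$$
Consequently, for every fixed $L\ge0$,
$$\mathbb E\sum_{L/\eta\le k<k_\dagger\wedge k_1}\big(\eta^{-1}|\zeta_k|^2+d_k\big)\le C\exp(-\kappa L)+o(1).\tag{25}$$

Transport $e_k$ back to $y_0$ along the iterates, divide by $\prod_{j<k}(1-\beta_j)$, and call the result $\hat e_k$. By (14), the stopped process $\hat e_{k\wedge k_\dagger}$ is a martingale with increments $O(\eta)$. Doob's inequality and (25) with $L=0$ give $\mathbb P(k_\dagger\le k_1)=O(\eta^{1/3})$.

*The Gaussian limit.* On $\{k_\dagger>k_1\}$, the iterates form an Euler scheme for the gradient flow of $f$, with velocity error $O(\eta^{1/3})$. On bounded time intervals, the interpolated path, its velocity and its parallel transport therefore converge uniformly to those of the flow line $\gamma$ from $y_0$. This line runs along $\{t=\theta=0\}$ from $\rho_1$ to $\rho_0$.

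With the tail bound (25), it follows that the predictable covariance of $\hat e_{k_1\wedge k_\dagger}/\sqrt\eta$ converges in probability to $\int_0^\infty NN^\top$. Here $N$ is $\operatorname{Hess}\psi\,\dot\gamma$ transported to $y_0$. By property (b), the range of this matrix is exactly $\operatorname{span}(E_2,E_3)$.

The length bound in (25) also shows that the transport from $y_0$ to $y_{k_1}$ converges in probability, in frame components, to the transport along the whole radial segment. Finally, (24) gives $u_{k_1}/\sqrt\eta\to0$ and $o_{k_1}\to o_\star$ in probability. At time $k_1$ we conclude that
$$(s,p_1,p_2,u)/\sqrt\eta\ \Longrightarrow\ (g_1,0,g_2,0),$$
where $(g_1,g_2)$ is a nondegenerate centered Gaussian vector. Jointly with this, $Y\Rightarrow(g_2^2+1)/(g_1^2+g_2^2)$.

The open set $\{g_1>0,\ g_2^2+1<\delta_1(g_1^2+g_2^2)\}$ has positive probability. Take $\pi_0$ to be half of that probability and apply the portmanteau theorem. ∎

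### C.4 Conclusion of the proof

Let $L_*=\delta_0^n$ if $b=0$, and $L_*=\min\{\delta_0^n,(S_3-S_2)^{n+1}\}$ otherwise. Choose $\delta_1$ with $(1+C_*)\delta_1^{n-1}\le L_*/4$. Condition on the event of Lemma C.3, on which $\mathcal U_{k_1}\le L_*/4$, and stop all processes when the state leaves the trap.

At a state of $\mathcal N$ with $s>0$ and $Y\le\delta_0$, we have $|E_2f|=|s\cos\phi+p_2\sin\phi+u_2|$. For small $r_0$ and $\delta_0$, this and Lemma B.1 give
$$\|\operatorname{grad}f\|\ge\tfrac12\sqrt S,\qquad\kappa S\le f-f_\star\le CS.\tag{26}$$

*Part (i).* Here $S<S_1$ in the trap, so $\mathcal U$ is a nonnegative supermartingale by (17). The maximal inequality bounds the probability of leaving with $Y>\delta_0$ by $1/4$.

Since $S\ge\eta$ at time $k_1$, (18) bounds the probability of remaining trapped for $l$ further steps by $(1-\kappa\eta^2)^lS_1/\eta$. This is at most $1/4$ for $l=\lceil C\eta^{-2}\log(1/\eta)\rceil$.

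With conditional probability at least $1/2$, the process thus reaches $S\ge S_1$ with $Y\le\delta_0$ within the stated time. At that moment the error, the gradient norm and $f-f_\star$ are bounded below by (26). On the other hand, $f(y_{k_1})-f_\star\le C\eta^{2/3}$. Taking $j=k_1$ proves (i), with probability at least $\pi_0/2$.

*Part (ii).* Since $(n+1)a>1$, we have $C\sum_k\eta_k^{n+1}\le L_*/4$ for large $k_0$. By (17), the stopped process $\mathcal U_k+C\sum_{i\ge k}\eta_i^{n+1}$ is a nonnegative supermartingale starting at most at $L_*/2$. Leaving the trap forces $\mathcal U\ge L_*$. Hence, with conditional probability at least $1/2$, the state is trapped forever.

Almost surely on that event, both $\mathcal U$ and $\mathcal U+\Psi_-$ converge, by the supermartingale convergence theorem. So $\Psi_-$ converges. If its limit were positive, the state would be trapped with $S<S_1$ from some time $j$ on. However, for each fixed $j$, (18) shows that
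$$\frac1{|e_k|^2}+\frac{\kappa}{S_1}\sum_{j\le i<k}\eta_i^2$$
is a nonnegative supermartingale for as long as this remains so. Since $a\le1/2$ gives $\sum\eta_i^2=\infty$, it remains so forever with probability zero.

Thus $\Psi_-\to0$ and $\liminf_k|e_k|^2\ge S_1$. By (26),
$$\mathbb P\Big(\liminf_k\|\operatorname{grad}f(y_k)\|\ge\tfrac12\sqrt{S_1}\Big)\ge\pi_0/2.$$

Finally, in the trap $\dot\theta=\omega/\sinh\rho-Au_2/\cosh\rho\ge\kappa\sqrt S$ for small $\delta_0$. By (16), the angle eventually increases by at least $\kappa\eta_k$ per step. On the same event, the iterates therefore wind around the axis infinitely many times. ∎
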